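# Single Linkage versus *k*-means: Sharp Thresholds of Spectral Clustering for the Sparse Degree-Corrected Hypergraph Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sharp thresholds for strong consistency of two spectral algorithms in the degree-corrected hypergraph stochastic block model with logarithmic hyperdegrees. One rounds the row-normalized eigenvectors by $k$-means, and the other by single linkage, that is, by thresholding pairwise distances. The threshold of single linkage is never the higher one, and it can be lower by an arbitrarily large factor. On suitable embeddings, single linkage is information-theoretically optimal. In particular, on the $K$ leading adjacency eigenvectors it attains the Chernoff–Hellinger threshold of every stochastic block model with positive, full-rank connectivity, with no input besides the graph and $K$. The analysis rests on convex limit shapes for the embedded communities.

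## I. Introduction

Community detection asks for the hidden partition of the nodes of a network. Its standard benchmark is the stochastic block model (SBM). The degree-corrected hypergraph SBM (DCHSBM) adds interactions among several nodes and unequal degrees within a community. We say that an algorithm

- *succeeds*, or is strongly consistent, if it returns the true partition with probability tending to one;
- *fails* if this probability tends to zero.

Deng, Xu and Ying [1] proved that two spectral algorithms succeed in the DCHSBM once the hyperdegrees exceed a large multiple of $\log n$. Both embed the nodes in a sphere. The first then runs $k$-means. The second joins pairs of nodes in order of distance until $K$ components remain, which is single linkage. It performed worse in their simulations, and one outlying point is enough to ruin it.

Which of the two needs fewer hyperedges? We show that single linkage never needs more, to leading order. At logarithmic degree an embedded community does not shrink to a point. It fills a convex body and leaves no outliers. Single linkage only needs these bodies to be disjoint, whereas $k$-means needs each to lie in a prescribed cell.

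### A. Main contributions

We find the thresholds of both algorithms for any fixed number of communities, unequal sizes, general affinities and heterogeneous degrees (Theorem 1). Their ratio is unbounded (Corollary 2). We then give embeddings on which single linkage reaches the information-theoretic limit (Theorem 2). For the balanced planted partition model, we decide exactly when the two original algorithms reach that limit (Corollary 1), a question raised in [1].

The delicate step is the failure of single linkage. Two overlapping point clouds could still be separated at a microscopic scale. We exclude this by inserting hyperedges that steer a single row to within $O(1/\log n)$ of a target.

### B. Related Work

Abbe and Sandon [2] found the exact recovery threshold of the general SBM, and [3], [4] extended it to hypergraphs. Their algorithms refine an initial partition by likelihood tests. Sharp results without refinement were proved for two symmetric communities in graphs [5], [6] and hypergraphs [7], [8]. Zhang [9] found the error exponent of spectral $k$-means in graphs with two edge probabilities. Our analysis of $k$-means is a degree-corrected hypergraph counterpart of that result at logarithmic degree.

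Eigenvectors are known to retain enough information for optimal tests. Dhara et al. [10] combine them with model-dependent weights. Zhou [11] fits the block probabilities of a general SBM from the spectrum and the degrees, applies likelihood ratios, and obtains the oracle risk up to a constant. Our procedures use no likelihood and no known or fitted parameters, and they cover degree-corrected hypergraphs.

Distance thresholding is analyzed in [1], [12], [13] under conditions that make each cluster narrower than the gaps between clusters. To our knowledge, no sharp threshold was known for it in block models.

We borrow three ideas. Limit sets of independent samples are level sets of a rate function [14], [15]. First-order eigenvector expansions follow from the leave-one-out method [5], [7]. Impossibility follows from nodes with ambiguous degree profiles [2].

### C. Paper Organization

Section II defines the model and the algorithms. Section III states and proves the main results. Sections IV and V treat the planted partition model, and Section VI concludes. The supporting proofs are in the appendices.

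### D. Notations

Vectors are rows, $X_i$ is the $i$-th row of $X$, and $\|X\|_{2,\infty}=\max_i\|X_i\|$. The simplex $\mathcal S\subset\mathbb R^K$ has vertices $\mathbf e_1,\dots,\mathbf e_K$. Put $\mathrm{pr}(z)=z/\langle z,\mathbf 1\rangle$ and $x^*=x/\|x\|$, with $0^*=0$. Positive constants $c,C$ do not depend on $n$, and $o(1)$ terms are uniform over nodes. "With high probability" is abbreviated w.h.p.

## II. Preliminaries

### A. The Model

Node $i\in[n]$ has a label $g_i\in[K]$ and a degree parameter $\theta_i$. A possible hyperedge $e$ is a multiset of nodes with size in $\mathcal M\subset\{2,\dots,M\}$. It has $b_e$ distinct orderings, and it is *simple* if no node is repeated.

**Assumption 1.** The number $K\ge2$, the set $\mathcal M$, a symmetric function $\phi>0$ and a density $t>0$ are fixed. Put $d=t\log n$. Given $(g,\theta)$, the hyperedge indicators $h_e$ are independent with means
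$$p_e=\frac{d}{n^{|e|-1}}\,b_e\,\phi(g_e)\prod_{i\in e}\theta_i .$$

**Assumption 2.** The pairs $(g_i,\theta_i)$ are i.i.d., with $\mathbb P(g_i=k)=\rho_k>0$. Given $g_i=k$, the law $\nu_k$ of $\theta_i$ has mean one and compact support $\Theta_k\subset(0,\infty)$.

Except in the proof of Theorem 2(i), we condition on a sequence $(g_i,\theta_i)$ whose empirical laws converge to this law.

The *mark* $\omega_{e,i}$ of a simple hyperedge $e\ni i$ is the unordered list of pairs $(g_j,\theta_j)$, $j\in e\setminus\{i\}$. Its *type* is its multiset of labels. It is *pure $a$* if all these labels equal $a$. On the space $\Omega$ of marks $\omega=((k_r,s_r))_{r=2}^m$, let $\mu_k$ be the measure obtained by forgetting the order in
$$m\,\phi(k,k_2,\dots,k_m)\prod_{r=2}^m\rho_{k_r}s_r\,\nu_{k_r}(ds_r).$$
The marks at node $i$ have asymptotic intensity $d\,\theta_i\mu_{g_i}$. Put
$$\theta_k^-=\min\Theta_k,\qquad \delta_k=\theta_k^-\mu_k(\Omega),\qquad\delta=\min_k\delta_k .$$
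The smallest expected hyperdegree is $(t\delta+o(1))\log n$.

For a continuous vector-valued function $F$ on $\Omega$, define
$$Z_i^F=\frac1d\sum_{e\ni i\text{ simple}}h_eF(\omega_{e,i}),\qquad I^F_{k,s}(z)=\sup_\lambda\Big\{\langle\lambda,z\rangle-s\int(\mathrm e^{\langle\lambda,F\rangle}-1)\,d\mu_k\Big\},$$
$$I_k^F=\min_{s\in\Theta_k}I^F_{k,s},\qquad C_k^F=\{z:tI_k^F(z)\le1\}.$$
The function $I^F_{k,s}(z)$ is jointly convex and lower semicontinuous in $(s,z)$. It grows superlinearly in $z$ and vanishes only at $z=s\int F\,d\mu_k$. Thus $C^F_k$ is compact, and it is convex if $\Theta_k$ is an interval.

We use two choices of $F$. One is the indicator vector $\chi$ of the type. The other is
$$\psi(\omega)=\frac1{m-1}\sum_{r=2}^ms_r\mathbf e_{k_r}.$$

### B. The Weighted Adjacency Matrix

Let $a_e$ be the vector of node multiplicities in $e$. As in [1], put
$$A=\sum_eh_eA_e,\qquad A_e=\frac{a_e^Ta_e-\mathrm{diag}(a_e)}{|e|-1},\qquad d_i=\sum_jA_{ij},\qquad P=\mathbb EA .$$
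By [1, Lemma 1] and its proof, $P_{ij}=\frac dn\theta_i\theta_jB^{(n)}_{g_ig_j}$, where $B^{(n)}$ converges to
$$B_{kl}=\sum_{m\in\mathcal M}m\sum_{k_3,\dots,k_m}\phi(k,l,k_3,\dots,k_m)\prod_{r=3}^m\rho_{k_r}.$$

**Assumption 3.** $B$ is invertible.

Let $\Sigma=\mathrm{diag}(\sigma)$ with $\sigma_k^2=\rho_k\int s^2d\nu_k$, and let $R=\Sigma^{-2}B^{-1}\Sigma^{-1}$. Then $\int\psi\,d\mu_k=\mathbf e_kB\Sigma^2$. Hence the centers $\bar y_k=\mathrm{pr}(\int\psi\,d\mu_k)$ are distinct interior points of $\mathcal S$, and $(\bar y_kR)^*=\mathbf e_k$.

We use [1, Theorem 2]: in a DCHSBM with fixed $M$, w.h.p. $\|A-P\|\le C\max\{n\max_{ij}P_{ij},\log n\}^{1/2}$. Consequently, w.h.p.,
$$\|A-P\|\le C\sqrt d,\qquad\max_id_i\le Cd,\qquad\max_{ij}A_{ij}\le C,\tag{1}$$
and each node lies in at most one non-simple hyperedge. Here the degree bound is Chernoff's inequality, with failure probability $n^{-2}$ per node. The hyperedges through a given pair of nodes, and the non-simple ones through a given node, have expected number $O(d/n)$. Union bounds therefore allow at most two of the former and one of the latter.

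### C. Spectral Algorithms

The columns of $\hat U$ are orthonormal eigenvectors of $A$ for the $K$ eigenvalues largest in modulus. The algorithms of [1] are the following.

**Algorithm 1.** Return an optimal $k$-means partition of $\hat U_1^*,\dots,\hat U_n^*$ into $K$ clusters.

**Algorithm 2.** Apply single linkage to $\hat U_1^*,\dots,\hat U_n^*$: join pairs in increasing order of distance, and stop when $K$ components remain.

Both are governed by the functions
$$J_k(y)=\min_{r\ge0}I_k^\psi(ry),\qquad y\in\mathcal S .$$

**Lemma 1.**

(i) $J_k$ is continuous, is less than $\delta_k$, vanishes only at $\bar y_k$, and has convex sublevel sets. It increases strictly along segments starting at $\bar y_k$.

(ii) $\max_aJ_k(\mathbf e_a)\ge(1-1/K)\delta_k$.

(iii) If $t>1/\delta$, then $C_k^\psi\subset\mathbb R_+^K\setminus\{0\}$, and $\mathrm{pr}(C_k^\psi)$ equals $S_k:=\{y\in\mathcal S:tJ_k(y)\le1\}$.

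## III. Thresholds of hypergraph spectral clustering

### A. The Main Result

Define
$$\frac1{t_1}=\min_{k\ne l}\ \min_{y\in\mathcal S:\,(yR)_l\ge(yR)_k}J_k(y),\qquad\frac1{t_2}=\min_{k\ne l}\ \min_{y\in\mathcal S}\max\{J_k(y),J_l(y)\}.$$
Put $t_0=1/\delta$ if $K=2$, and $t_0=\max\{1/\delta,\ 1/\max_{k,a}J_k(\mathbf e_a)\}$ if $K\ge3$.

**Theorem 1.** Let Assumptions 1–3 hold.

(i) Algorithm 1 succeeds if $t>t_1$ and fails if $1/\delta<t<t_1$.

(ii) Algorithm 2 succeeds if $t>t_2$ and fails if $t_0<t<t_2$.

(iii) We have $t_0<t_2\le t_1<\infty$ and $t_0\le3/(2\delta)$.

For $t<1/\delta$ there are isolated nodes w.h.p., and their rows cannot be placed on the sphere. For $K\ge3$ we make no claim about Algorithm 2 in the range $1/\delta\le t\le t_0$, which lies strictly below $t_2$.

To state the information-theoretic limit, let $\mu_k(\tau)$ be the mass of type $\tau$, and put
$$\frac1{t_*}=\min_{k\ne l}\ \min_{s\in\Theta_k,\,s'\in\Theta_l}D_+(s\mu_k,s'\mu_l),$$
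$$D_+(x,x')=\max_{0\le u\le1}\sum_\tau\big[ux(\tau)+(1-u)x'(\tau)-x(\tau)^ux'(\tau)^{1-u}\big].$$
For $\theta\equiv1$, this is the Chernoff–Hellinger threshold of [2]–[4].

**Theorem 2.** Let Assumptions 1–3 hold.

(i) If $t<t_*$, every algorithm fails.

(ii) Suppose that $t>t_*$ and that each $\Theta_k$ is an interval or a point. Then single linkage succeeds on each of the following embeddings.

- (a) For graphs ($\mathcal M=\{2\}$) with $\theta\equiv1$: the rows of $\hat U$.
- (b) For graphs with $t>1/\delta$: the rows of $D^{1/2}\tilde U$, where $D=\mathrm{diag}(d_i)$ and $\tilde U$ holds the $K$ leading eigenvectors of $D^{-1/2}AD^{-1/2}$.
- (c) In general: the vectors
$$T_i=\bigoplus_{m\in\mathcal M}\ \sum_{(j_2,\dots,j_m)}\hat U^*_{j_2}\otimes\dots\otimes\hat U^*_{j_m},$$
where the sum is over ordered tuples for which $\{i,j_2,\dots,j_m\}$ is a present simple hyperedge.

Discarding non-simple hyperedges changes $A$ by $O(1)$ in norm and does not affect the proofs. Thus (a) also holds for the usual SBM without loops.

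### B. Proof of the main result

The proof has three steps. We find the limit shapes of the local statistics $Z_i^F$, transfer them to the eigenvectors, and then examine distances of order $1/d$.

**Theorem 3.** Let $F$ be continuous.

(i) The set $\{Z_i^F:g_i=k\}$ converges in probability to $C_k^F$ in Hausdorff distance.

(ii) If $tI_k^F(z)<1$, there is $c>0$ such that, for every $\eta>0$, w.h.p. at least $n^c$ nodes of community $k$ have $\|Z_i^F-z\|<\eta$ and lie only in simple hyperedges. For $F=\chi$, one may also require $dZ_i^\chi=\lfloor dz\rfloor$ coordinatewise.

For the second step, let $f:[0,\infty)\to[c,C]$ be Lipschitz. Put $w_i=f(d_i/d)$, $\bar w_i=f(\mathbb Ed_i/d)$ and $\tilde A=\mathrm{diag}(w)A\,\mathrm{diag}(w)$. Define
$$V_i=\frac{\bar w_i\theta_i}{\tilde\sigma_{g_i}}\mathbf e_{g_i},\qquad\tilde\sigma_k^2=\frac1n\sum_{g_i=k}\bar w_i^2\theta_i^2,\qquad\tilde\Sigma=\mathrm{diag}(\tilde\sigma).$$

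**Theorem 4.** W.h.p. the leading $K$-dimensional eigenspace of $\tilde A$ has a basis $X$ with $X^TX=nI$ and $\tilde AX=X\Lambda$ such that
$$\Lambda=d(\tilde\Sigma B\tilde\Sigma+o(1)),\qquad\|X\|_{2,\infty}\le C,\qquad\|X-V\|_F\le C\sqrt n\,d^{-1/3},$$
$$\max_i\sum_jA_{ij}\big(\|X_j-V_j\|+|w_j-\bar w_j|\big)\le\frac{Cd}{\log d}.\tag{2}$$

Unless stated otherwise we take $f\equiv1$, so that $X$ is a rotation of $\sqrt n\,\hat U$. Since $X=AX\Lambda^{-1}$ and $(AV)_i=dZ_i^\psi\tilde\Sigma^{-1}+O(1)$, the bound (2) gives
$$X_i=Z_i^\psi R+o(1).\tag{3}$$
We also have $\|X_i^*-\mathbf e_{g_i}\|\le2\|X_i-V_i\|/\|V_i\|\le C\|X_i-V_i\|$.

For $t>1/\delta$, put $\zeta_i=X_iR^{-1}$ and $y_i=\mathrm{pr}(\zeta_i)$. By (3), Theorem 3 and Lemma 1, w.h.p. $c\le\langle\zeta_i,\mathbf 1\rangle\le C$ for all $i$, and
$$\{y_i:g_i=k\}\longrightarrow S_k\quad\text{in Hausdorff distance.}\tag{4}$$
Moreover $X_i^*=\gamma(y_i)$, where $\gamma(y)=(yR)^*$. The map $\gamma$ is bi-Lipschitz on bounded subsets of the affine hull of $\mathcal S$.

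**Theorem 5.** Let $t>1/\delta$.

(i) If $t<t_2$, there is $C_0$ such that w.h.p. two nodes in different communities have $\|\hat U_i^*-\hat U_j^*\|\le C_0/d$.

(ii) Suppose that $K\ge3$ and $\mathbf e_a\notin S_k$ for some $a$. For every $C_0$, w.h.p. some node $i$ of community $k$ has $\|\hat U_i^*-\hat U_j^*\|>C_0/d$ for all other nodes $j$ of that community.

***Proof of Theorem 1.*** (iii) The half-space $\{(yR)_l\ge(yR)_k\}$ misses $\bar y_k$, so $t_1<\infty$. Every $y$ lies in this half-space or in the one with $k,l$ exchanged. Hence $\max\{J_k(y),J_l(y)\}\ge1/t_1$, and $t_2\le t_1$.

Choose $k$ with $\delta_k=\delta$ and any $l\ne k$. Then $1/t_2\le J_k(\bar y_l)<\delta$. The segment from $\bar y_k$ to $\bar y_l$ extends further inside $\mathcal S$, so Lemma 1(i) also gives $J_k(\bar y_l)<\max_aJ_k(\mathbf e_a)$. Thus $t_0<t_2$. The last bound follows from Lemma 1(ii).

(i) Since $\sum_i\|X_i^*-\mathbf e_{g_i}\|^2=o(n)$, the optimal $k$-means cost is $o(n)$. The optimal centers are therefore $\mathbf e_k+o(1)$, $k\in[K]$, and each row is assigned to a nearest center. A vector is nearer to $\mathbf e_k$ than to $\mathbf e_l$ exactly when its $k$-th coordinate exceeds its $l$-th.

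If $t>t_1$, then $(yR)_k-(yR)_l\ge c$ on $S_k$ for all $l\ne k$, and (4) gives success. If $1/\delta<t<t_1$, then by continuity some $S_k$ contains a point with $(yR)_l>(yR)_k$. By (4), some node of community $k$ is then separated from the majority of that community.

(ii) A finite set within Hausdorff distance $\epsilon$ of a connected set is connected by steps of length at most $3\epsilon$. We obtain the following principle:

> $(\star)$ Single linkage succeeds if the embedded communities converge to pairwise disjoint, compact, connected sets.

For $t>t_2$, it applies to the sets $\gamma(S_k)$.

Now let $t_0<t<t_2$. If $K=2$, the points $\gamma(y_i)$ lie on an open half-circle, where single linkage returns two sets of consecutive points. By continuity, $S_1\cap S_2$ contains an interval. By (4) the two communities interleave there, so the algorithm fails.

If $K\ge3$, a correct output requires every node to be joined to a node of its own community before any pair from different communities is joined. Both parts of Theorem 5 apply. Taking in part (ii) the constant from part (i), we see that w.h.p. this does not happen. ∎

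***Proof of Theorem 2.*** For $z\ge0$,
$$I^\chi_{k,s}(z)=\sum_\tau\Big[z_\tau\log\frac{z_\tau}{s\mu_k(\tau)}-z_\tau+s\mu_k(\tau)\Big].\tag{5}$$
The minimum of $uI^\chi_{k,s}+(1-u)I^\chi_{l,s'}$ is attained at $z=(s\mu_k)^u(s'\mu_l)^{1-u}$. The minimax theorem therefore gives
$$1/t_*=\min_{k\ne l}\min_z\max\{I_k^\chi(z),I_l^\chi(z)\}.\tag{6}$$

(i) Call $i,j$ *twins* if $g_i\ne g_j$, $Z_i^\chi=Z_j^\chi$, they share no hyperedge, and each lies in at most $Cd$ hyperedges, all simple. Each node has $O(d)$ neighbors. So by (6) and Theorem 3(ii), there are w.h.p. at least $n^c$ pairs of twins.

Exchange $(g_i,\theta_i)$ and $(g_j,\theta_j)$ for a pair of twins, keeping the hypergraph fixed, and call the new labeling $g^{ij}$. The prior is unchanged. So are $\prod_e(1-p_e)$, taken over all possible hyperedges, and $\prod_{h_e=1}p_e$, because the type counts agree. The remaining factor of the likelihood, $\prod_{h_e=1}(1-p_e)^{-1}$, changes by a factor $1+O(d^2/n)$.

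Let $\mathcal B$ be the event that all communities have at least five nodes, and let $\sim$ denote equality of partitions. For any estimator $\hat g$ and large $n$,
$$\mathbb P(\hat g\sim g,\ i,j\text{ twins},\ \mathcal B)\le2\,\mathbb P(\hat g\sim g^{ij},\ g_i\ne g_j,\ \mathcal B).$$
The events on the right are disjoint for distinct pairs $\{i,j\}$. Summing over pairs gives $\mathbb P(\hat g\sim g)\le2n^{-c}+o(1)$.

(ii) By (6), the convex sets $C_k^\chi$ are disjoint. By $(\star)$ and Theorem 3, it suffices to show that each embedding, after a common rotation and scaling, equals $Z_i^\chi L+o(1)$ for a fixed injective linear map $L$.

In case (a) we have $\psi=\chi$, and this is (3).

In case (b), Theorem 3 and Lemma 1(iii) give $c\le d_i/d\le C$ for all $i$ w.h.p. Take $f(x)=x^{-1/2}$ on an interval containing all $d_i/d$ and $\mathbb Ed_i/d$. Since $\mathbb Ed_j/d=\theta_j\mu_{g_j}(\Omega)+o(1)$, the factor $\theta_j$ cancels in $\bar w_jV_j$. Thus $\bar w_jV_j=c_{g_j}\mathbf e_{g_j}+o(1)$ with constants $c_k>0$. Now apply (2) to
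$$X_i/w_i=\sum_jA_{ij}w_jX_j\Lambda^{-1}.$$

In case (c), replacing each $\hat U_j^*$ by $X_j^*$ rotates all $T_i$ by the same isometry. Replacing $X_j^*$ by $\mathbf e_{g_j}$ then changes $T_i$ by at most $C\sum_jA_{ij}\|X_j-V_j\|=o(d)$. The result is $dZ_i^\chi L$, where $L$ sends a type to its symmetrized tensor. These tensors are nonzero and have disjoint supports, so $L$ is injective. ∎

## IV. Thresholds for the DCHPPM

In the degree-corrected hypergraph planted partition model (DCHPPM), $\phi(k_1,\dots,k_m)$ is $\alpha_mp$ if all labels agree and $\alpha_mq$ otherwise. Here $p>q>0$ and $\alpha_m>0$. The matrix $B$ is positive definite, so Assumption 3 holds.

### A. The Balanced Case

**Corollary 1.** Let $\rho_k=1/K$, and let all $\nu_k$ coincide, with smallest support point $\theta^-$. Then
$$\frac1{t_1}=\frac1{t_2}=\theta^-\max_{u\in\mathbb R}\int\big(1-\mathrm e^{-u(\psi_1-\psi_2)}\big)d\mu_1,\qquad\frac1{t_*}=\theta^-(\sqrt p-\sqrt q)^2\sum_{m\in\mathcal M}\frac{m\alpha_m}{K^{m-1}}.$$
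We have $t_2=t_*$ if and only if $\theta\equiv1$ and either $\mathcal M=\{2\}$, or $K=2$ and $\mathcal M\subset\{2,3\}$.

For two communities, one hyperedge size and $\theta\equiv1$, the first formula is the threshold in [7].

### B. The Unbalanced Case

**Corollary 2.** Let $\mathcal M=\{2\}$, $K=2$, $\theta\equiv1$ and $\rho_1\ge\rho_2$. Then
$$\lim_{p\downarrow q}\frac{t_1}{t_2}=\frac14\Big(1+\sqrt{\rho_1/\rho_2}\Big)^2 .$$
In particular, $t_1/t_2$ is unbounded.

## V. Numerical example

Take the model of Corollary 2 with $\alpha_2=1$, $p=10$, $q=1$ and $\rho=(0.8,0.2)$. Evaluating the formulas gives the following thresholds.

| Procedure | Threshold |
|---|---|
| $k$-means on normalized rows | $t_1\approx0.59$ |
| Single linkage on normalized rows | $t_2\approx0.37$ |
| Single linkage on the rows of $\hat U$ | $t_*\approx0.21$ |

These values are asymptotic, and we claim no advantage at moderate $n$. The simulations in [1] use balanced models, for which $t_1=t_2$. The advantage of $k$-means seen there is therefore not a difference of thresholds.

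## VI. Conclusion

At logarithmic degree, the success of a rounding rule is decided by the limit shapes of the embedded communities. Single linkage succeeds as soon as these shapes are disjoint. Its threshold is therefore at most that of $k$-means, and it is optimal when the embedding retains the type counts. The critical window, growing $K$, and the range $1/\delta\le t\le t_0$ for $K\ge3$ remain open.

## Appendix A. Proof of lemmas and corollaries

### A. Proof of Lemma 1

Since $I^\psi_{k,s}(sz)=sI^\psi_{k,1}(z)$, we have $J_k(y)=\min_{r\ge0}I(ry)$ with $I=I^\psi_{k,\theta_k^-}$. Sending coordinates of $\lambda$ to $-\infty$ shows that $I_k^\psi=\infty$ outside $\mathbb R_+^K$ and that $I_k^\psi(0)=I(0)=\delta_k$. This proves (iii).

Taking $\lambda=-u(\mathbf 1-\mathbf e_a)$ with $u\to\infty$ gives $J_k(\mathbf e_a)\ge\theta_k^-\mu_k(\text{not pure }a)$. Averaging over $a$ proves (ii).

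For bounded $h\ge0$ on $\Omega$, the inequality $hx-(\mathrm e^x-1)\le h\log h-h+1$ gives
$$I\Big(\theta_k^-\int h\psi\,d\mu_k\Big)\le\theta_k^-\int(h\log h-h+1)\,d\mu_k .$$
Take $h$ constant on each class of pure marks and zero elsewhere. This shows that $I$ is finite on $\mathbb R_+^K$ and less than $\delta_k$ at its small nonzero points. A finite lower semicontinuous convex function on a polyhedron is continuous [16, Theorem 10.2]. As $I$ is also coercive, $J_k$ is continuous. Moreover $J_k<\delta_k$, so the minimizing $r$ is positive.

For $r,r'>0$, the segment $[ry,r'y']$ projects onto $[y,y']$. The remaining claims of (i) now follow from the convexity of $I$ and the uniqueness of its zero. ∎

### B. Proof of Corollary 1

By symmetry it suffices to consider communities 1 and 2, and $(yR)_1-(yR)_2$ is a positive multiple of $y_1-y_2$. By Lemma 1(i), $1/t_1$ is the minimum of $J_1$ on $\{y_1=y_2\}$. There $J_1=J_2$, so $1/t_2\le1/t_1$. Theorem 1(iii) gives equality.

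Put $\varphi=\psi_1-\psi_2$. The closed convex function $x\mapsto\min\{I^\psi_{1,\theta^-}(z):z_1-z_2=x\}$ has conjugate $u\mapsto\theta^-\int(\mathrm e^{u\varphi}-1)d\mu_1$. Evaluating it at $x=0$ gives the first formula. The maximum is attained because $\varphi$ takes both signs.

Let $G=\int\sqrt{d\mu_1d\mu_2}$. Taking $u=1/2$ gives $D_+(s\mu_1,s'\mu_2)\ge\sqrt{ss'}(\mu_1(\Omega)-G)$, with equality at $s=s'$ by symmetry and concavity in $u$. Thus $1/t_*=\theta^-(\mu_1(\Omega)-G)$, which is the second formula.

Symmetry also gives
$$\int\mathrm e^{-u\varphi}d\mu_1=\frac12\int\big(\mathrm e^{-u\varphi}d\mu_1+\mathrm e^{u\varphi}d\mu_2\big)\ge G .$$
Equality holds exactly when, almost everywhere,
$$2u\varphi=\log\frac{d\mu_1}{d\mu_2}=\log\frac pq\cdot\big(\mathbb 1_{\text{pure }1}-\mathbb 1_{\text{pure }2}\big).$$
On pure marks this forces $\theta\equiv1$. It then fails at the type $\{1,\dots,1,2\}$ if $m\ge4$, and at the type $\{1,3\}$ if $m=3$ and $K\ge3$. In the remaining cases it holds with $2u=\log(p/q)$. ∎

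### C. Proof of Corollary 2

Here $\psi=\chi$. Minimizing (5) along a ray gives
$$J_k(y)=\delta_k\big(1-\mathrm e^{-\mathrm{KL}(y\|\bar y_k)}\big).$$
By Lemma 1(i), both thresholds are determined on the segment $[\bar y_1,\bar y_2]$. Call its length $\epsilon$. As $p\downarrow q$, both centers tend to $\rho$, and $\delta_1,\delta_2$ have the same limit. Hence $J_k(y)=(c+o(1))\|y-\bar y_k\|^2$ on the segment, with the same $c$ for both $k$. It follows that $1/t_2\sim c\epsilon^2/4$.

The equation $(yR)_1=(yR)_2$ has the solution $y=\mathrm{pr}(\sigma_1\delta_1\bar y_1+\sigma_2\delta_2\bar y_2)$, where $\sigma_k=\sqrt{\rho_k}$. So $1/t_1\sim c\epsilon^2\sigma_2^2/(\sigma_1+\sigma_2)^2$. ∎

## Appendix B. Proof of Theorem 3

Take any sequence of nodes $i$ in community $k$ with $\theta_i\to s$. Independence and the convergence of the empirical laws give
$$\frac1d\log\mathbb E\,\mathrm e^{d\langle\lambda,Z_i^F\rangle}=\frac1d\sum_{e\ni i\text{ simple}}\log\big(1+p_e(\mathrm e^{\langle\lambda,F(\omega_{e,i})\rangle}-1)\big)\to s\int(\mathrm e^{\langle\lambda,F\rangle}-1)\,d\mu_k .$$
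The limit is finite and differentiable everywhere. By the Gärtner–Ellis theorem [17, Theorem 2.3.6], $Z_i^F$ satisfies a large deviation principle with speed $d$ and rate $I^F_{k,s}$. Since $\Theta_k$ is compact, passing to subsequences makes the bounds below uniform over nodes.

(ii) Choose $s\in\Theta_k$ and $c>0$ with $tI^F_{k,s}(z)<1-3c$. Consider the nodes of community $k$ with $\theta_i$ in a small neighborhood of $s$. They form a positive fraction of all nodes. Since $I^F_{k,s'}(zs'/s)=(s'/s)I^F_{k,s}(z)$, each has $\|Z_i^F-z\|<\eta$ with probability at least $2n^{-1+2c}$.

The same bound holds for the event $dZ_i^\chi=\lfloor dz\rfloor$. Indeed, the type counts are within total variation $\sum_{e\ni i}p_e^2=O(d^2/n)$ of independent Poisson variables, and Stirling's formula gives the rate (5).

Let $\mathcal A_i$ be the event in question, intersected with the event that $d_i\le Cd$ and all hyperedges at $i$ are simple. Then $\mathbb P(\mathcal A_i)\ge n^{-1+2c}$. Let $N$ count the events $\mathcal A_i$ that occur.

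Two nodes share no hyperedge with probability $1-O(d/n)$, and given this their events are independent. On $\mathcal A_i$, at most $Cd$ nodes share a hyperedge with $i$. Hence
$$\mathbb EN^2\le(1+O(d/n))(\mathbb EN)^2+Cd\,\mathbb EN .$$
Chebyshev's inequality gives $N\ge n^c$ w.h.p.

(i) On the closed set of points at distance at least $\eta$ from $C_k^F$, the minimum of $tI_k^F$ exceeds one. By the large deviation upper bound and a union bound, w.h.p. no $Z_i^F$ with $g_i=k$ lies there.

Conversely, $\{tI_k^F<1\}$ is dense in $C_k^F$, by convexity of each $I^F_{k,s}$ along segments to its zero. Apply (ii) to a finite $\eta$-net chosen from this set. ∎

## Appendix C. Proof of Theorem 4

We follow the leave-one-out scheme of [5], [7], allowing for the random weights $w_i$.

*Global bounds.* Since $\mathrm{Var}(d_i)\le Cd$, Markov's inequality gives $\|w-\bar w\|\le\sqrt n\,d^{-1/3}$ w.h.p. Let
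$$\tilde P=\mathrm{diag}(\bar w)P\,\mathrm{diag}(\bar w)=\tfrac dnV\tilde\Sigma B^{(n)}\tilde\Sigma V^T .$$
By (1) and $P_{ij}\le Cd/n$, we have $\|\tilde A-\tilde P\|\le Cd^{2/3}$. So $\tilde A$ has $K$ eigenvalues of modulus at least $cd$, and the others are $O(d^{2/3})$.

Let $\tilde U$ hold its leading eigenvectors. Put $\Pi=\tilde U\tilde U^T$, $Y=\Pi V$ and $\xi=\sqrt n\|\tilde U\|_{2,\infty}\ge1$. Then $\|Y\|_{2,\infty}\le\xi$. The Davis–Kahan theorem gives an orthogonal matrix $Q$ with
$$\|Y-V\|_F\le C\sqrt n\,d^{-1/3},\qquad\|\tilde U^TV/\sqrt n-Q\|\le Cd^{-1/3}.\tag{7}$$

*Leaving out a node.* A superscript $(v)$ means that all hyperedges containing $v$ are deleted before $A,w,\tilde A,\Pi,Y$ are computed. By (1), $\sum_i|w_i-w_i^{(v)}|\le C$. Hence the entries of $\Delta=\tilde A-\tilde A^{(v)}$ are bounded, and their absolute values sum to at most $Cd$. This gives $\|\Delta\|\le C\sqrt d$ and $\|\Delta\tilde U\|_F\le Cd\,\xi/\sqrt n$. By Davis–Kahan again,
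$$\|Y^{(v)}-V\|_F\le C\sqrt n\,d^{-1/3},\qquad\|Y-Y^{(v)}\|_F\le C\sqrt n\,\|\Delta\tilde U\|_F/d\le C\xi .$$
Put $\epsilon_j=\|Y_j-V_j\|+|w_j-\bar w_j|$, and define $\epsilon_j^{(v)}$ likewise. Then
$$\|\epsilon-\epsilon^{(v)}\|_2\le C\xi,\qquad\|\epsilon^{(v)}\|_\infty\le C\xi,\qquad\|\epsilon^{(v)}\|_1\le Cnd^{-1/3}.$$

*Row concentration.* Condition on the hyperedges that avoid $v$. Then $\sum_jA_{vj}\epsilon_j^{(v)}$ is a sum of independent variables in $[0,a]$, where $a=M\|\epsilon^{(v)}\|_\infty$. Its mean is $b=\sum_jP_{vj}\epsilon_j^{(v)}$, and its moment generating function at $u/a$ is at most $\exp(\mathrm e^ub/a)$. So it exceeds $(\mathrm e^ub+2a\log n)/u$ with probability at most $n^{-2}$.

Take $u=\frac13\log d$ and a union bound over $v$. On the events above, $b\le Cd^{2/3}$ and $\|A_v\|\le C\sqrt d$. Therefore, w.h.p.,
$$\max_v\sum_jA_{vj}\epsilon_j\le C\xi\sqrt d+\frac{C\xi d}{\log d}\le\frac{C\xi d}{\log d}.\tag{8}$$

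*Closing the bound.* By (7), $\tilde AY$ equals $\tilde U$ times a matrix with least singular value at least $cd\sqrt n$. Hence
$$cd\,\xi\le\|\tilde AY\|_{2,\infty}\le C\max_v\sum_jA_{vj}(\|V_j\|+\epsilon_j)\le Cd+\frac{C\xi d}{\log d},$$
and so $\xi\le C$. Put $X=\sqrt n\,\tilde UQ$. By (7), $\|X-Y\|_{2,\infty}\le Cd^{-1/3}$, so (7) and (8) give the stated bounds on $X$. Finally,
$$\Lambda=X^T\tilde AX/n=V^T\tilde PV/n+O(d^{2/3}).\qquad∎$$

## Appendix D. Proof of Theorem 5

Let $\mathcal G$ be a set of hypergraphs, of probability $1-o(1)$, on which (1), (3), (4) and Theorem 4 with $f\equiv1$ hold with deterministic error bounds. Balls and normals for the points $y_i$ are taken in the affine hull of $\mathcal S$.

Fix $H\in\mathcal G$ and a size $m\in\mathcal M$. Call node $j$ *typical* if $\|X_j-V_j\|\le d^{-1/4}$. All but $o(n)$ nodes are typical. An *$a$-edge at $i$* is an absent simple hyperedge made of $i$ and $m-1$ typical nodes of community $a$. A *star at $i$* is a set $\mathcal F$ of at most $d$ such hyperedges, with any values of $a$, that meet pairwise only in $i$. Its *weight* is $\prod_{e\in\mathcal F}p_e$.

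There is $c_0>0$ such that, for every star and every $a$, the $a$-edges at $i$ that meet the star only in $i$ have $\sum p_e\ge c_0d$.

Define the predicted position of $i$ by
$$y(\mathcal F)=\mathrm{pr}\Big(\zeta_i+\sum_{e\in\mathcal F}(A_eX)_i\Lambda^{-1}R^{-1}\Big).$$
An $a$-edge contributes $(\bar\theta\,\mathbf e_a+o(1))/d$ to the sum, where $\bar\theta$ is the average degree parameter of its other nodes. So adding it moves the predicted position by
$$y\longmapsto y+\frac{\kappa(\mathbf e_a-y)+o(1)}d,\qquad c_1\le\kappa\le C.\tag{9}$$

**Lemma 2.** There is $C_1$ such that the following holds for every $H\in\mathcal G$ and every star $\mathcal F$ at $i$. After a common rotation, the normalized row of $i$ in $H\cup\mathcal F$ is within $C_1/d$ of $\gamma(y(\mathcal F))$, and that of each $j\ne i$ is within $C_1/d$ of $\gamma(y_j)$.

*Proof.* Let $\Delta=\sum_{e\in\mathcal F}A_e$ and $A'=A+\Delta$. Then $A'$ satisfies (1) with larger constants. Put
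$$Y=\Delta X\Lambda^{-1},\qquad Y'=A'Y\Lambda^{-1},\qquad\tilde X=X+Y+Y' .$$
Direct substitution gives $A'\tilde X-\tilde X\Lambda=A'Y'$.

We have $\sum_j\|Y_j\|\le C$. The bounds on the row sums and entries of $A'$ give $\sum_j\|Y'_j\|\le C$ and $\|Y'\|_{2,\infty}\le C/d$. Thus $\|Y'\|_F\le C/\sqrt d$, and
$$\|A'Y'\|_F\le\|A'-P\|\,\|Y'\|_F+\|PY'\|_F\le C+Cd/\sqrt n .$$

Let $\Pi'$ project onto the leading eigenspace of $A'$. Then
$$(I-\Pi')\tilde X\Lambda=A'(I-\Pi')\tilde X-(I-\Pi')A'Y' .$$
Since $\|A'(I-\Pi')\|\le C\sqrt d$ and $\|\Lambda^{-1}\|\le C/d$, we obtain $\|(I-\Pi')\tilde X\|_F\le C/d$. Hence
$$\|\Pi'\tilde X-X-Y\|_{2,\infty}\le C/d .$$
Also $\|\Pi'\tilde X-X\|_F\le C$, so the Gram matrix of $\Pi'\tilde X$ is $nI+O(\sqrt n)$. Making it exactly $nI$ moves each row by $O(n^{-1/2})$.

Finally, $\|Y_j\|\le C/d$ for $j\ne i$, and $(X_i+Y_i)^*=\gamma(y(\mathcal F))$. All rows have norm at least $c$, so normalization preserves these bounds. ∎

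We also use a counting principle. Suppose that each $H$ in an event $\mathcal A\subset\mathcal G$ is assigned pairs $(i,\mathcal F)$ of total weight at least $W$. Suppose that each hypergraph arises as $H\cup\mathcal F$ from at most $W'$ triples $(H,i,\mathcal F)$. Since $\mathbb P(H\cup\mathcal F)\ge\mathbb P(H)\prod_{e\in\mathcal F}p_e$, summing over triples gives
$$\mathbb P(\mathcal A)\le W'/W.\tag{10}$$

***Proof of (i).*** By continuity, there are $k\ne l$ and an interior point $y^\circ$ of $\mathcal S$ with $tJ_k(y^\circ)<1$ and $tJ_l(y^\circ)<1$. Let $\mathcal S$ contain the ball of radius $2r_0$ about $y^\circ$, and let $\eta<r_0$. By Theorem 3(ii) and (3), w.h.p. at least $n^c$ nodes $i$ of community $k$, and some node $j$ of community $l$, have $y_i,y_j$ within $\eta$ of $y^\circ$. Neither $c$ nor the constants below depend on $\eta$.

Let $\mathcal A\subset\mathcal G$ be the event that this holds and that all normalized rows from different communities are more than $C_0/d$ apart. The constant $C_0$ is chosen below.

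We steer each such $i$ toward $y_j$. Let $y$ be its current predicted position, and put $v=(y_j-y)^*$. Since $y_j+r_0v\in\mathcal S$, some vertex satisfies $\langle\mathbf e_a-y,v\rangle\ge r_0$. Take the least such $a$, and add any $a$-edge that extends the star. By (9), $\|y_j-y\|^2$ decreases by at least
$$c_1r_0\|y_j-y\|/d-C/d^2 .$$
So for a suitable $C'$, the distance drops by at least $c_1r_0/(4d)$ while it exceeds $C'/d$. Stop when it is at most $C'/d$. This takes at most $C\eta d$ steps. Take $\eta$ so small that $C\eta\le\min\{1,c_0\}$.

Assign to $H$ all stars produced in this way. At every step the available hyperedges have $\sum p_e\ge c_0d$. Hence the sum of $\prod_e(p_e/(c_0d))$ over all completed sequences at $i$ is at least one. A star of size $\ell$ comes from at most $\ell!\le(c_0d)^\ell$ sequences. The stars at $i$ therefore have total weight at least one, and we may take $W=n^c$.

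By Lemma 2, the normalized rows of $i$ and $j$ in $H\cup\mathcal F$ are within $C_2/d$, for some constant $C_2$. Put $C_0=C_2+2C_1$. Then $i$ is the only node of community $k$ within $C_2/d$ of a node of community $l$, so $H\cup\mathcal F$ determines $i$.

The star consists of at most $C\eta d$ of the at most $Cd$ hyperedges at $i$. For small $\eta$ there are at most $n^{c/2}$ such subsets. Thus (10) gives $\mathbb P(\mathcal A)\le n^{-c/2}$. ∎

***Proof of (ii).*** The convex set $S_k$ contains a ball of some radius $2r_0$ about $\bar y_k$. For $b$ within $r_0$ of $\bar y_k$, let $x$ be the last point of $S_k$ on the segment from $b$ to $\mathbf e_a$. Let $u$ be a unit outer normal to $S_k$ at $x$.

Since $b+r_0u\in S_k$, we have $\langle x-b,u\rangle\ge r_0$. Also $\mathbf e_a-x$ is a multiple of $x-b$, by a factor of at least $\mathrm{dist}(\mathbf e_a,S_k)/\sqrt2$. Hence
$$\langle\mathbf e_a-x,u\rangle\ge c_2>0,\tag{11}$$
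uniformly in $b$. As $K\ge3$, there are infinitely many such points $x$. Fix $N$ of them.

Let $\mathcal A\subset\mathcal G$ be the event that every normalized row of community $k$ has another row of that community within $C_0/d$. For $H\in\mathcal A$ and each chosen $x$, let $i$ be a node of community $k$ with $y_i$ nearest to $x+u$. Every $x'\in S_k$ satisfies
$$\|x'-x-u\|^2\ge1+\|x'-x\|^2 .$$
So (4) gives $y_i=x+o(1)$, and the $N$ nodes are distinct for large $n$.

Assign to $H$ all stars of $\ell$ $a$-edges at these nodes, where $\ell$ is a constant. Their total weight is at least $W=N(c_0d)^\ell/\ell!$.

By (9) and (11), $y(\mathcal F)$ is nearer to $x+u$ than $y_i$ is, by at least $c_1c_2\ell/(2d)$. By the choice of $i$, it is at least that far from every $y_j$ with $g_j=k$.

Put $r=(C_0+2C_1)/d$. Call a node of community $k$ *lonely* if its normalized row is farther than $r$ from all others of that community. By Lemma 2, we can choose $\ell$, independently of $N$, so that $i$ is lonely in $H\cup\mathcal F$.

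Any other lonely node $j$ had a partner within $C_0/d$ in $H$. By Lemma 2, that partner was $i$. So the new row of $j$ lies within $r$ of $\gamma(y_i)$. Lonely rows are more than $r$ apart, so there are at most $3^K$ such nodes $j$.

Given $H\cup\mathcal F$, there are thus at most $3^K+1$ choices of $i$ and $(Cd)^\ell$ choices of $\mathcal F$. By (10),
$$\limsup_{n\to\infty}\mathbb P(\mathcal A)\le\frac{(3^K+1)\,\ell!\,(C/c_0)^\ell}{N}.$$
Since $N$ is arbitrary, $\mathbb P(\mathcal A)\to0$. ∎

## References

[1] C. Deng, X.-J. Xu, and S. Ying, "Strong consistency of spectral clustering for the sparse degree-corrected hypergraph stochastic block model," arXiv:2309.10416, 2023.

[2] E. Abbe and C. Sandon, "Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery," in *Proc. FOCS*, 2015.

[3] Q. Zhang and V. Y. F. Tan, "Exact recovery in the general hypergraph stochastic block model," arXiv:2105.04770, 2021.

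[4] I. Dumitriu and H. Wang, "Exact recovery for the non-uniform hypergraph stochastic block model," arXiv:2304.13139, 2023.

[5] E. Abbe, J. Fan, K. Wang, and Y. Zhong, "Entrywise eigenvector analysis of random matrices with low expected rank," *Ann. Statist.*, vol. 48, 2020.

[6] S. Deng, S. Ling, and T. Strohmer, "Strong consistency, graph Laplacians, and the stochastic block model," arXiv:2004.09780, 2020.

[7] J. Gaudio and N. Joshi, "Community detection in the hypergraph SBM: optimal recovery given the similarity matrix," in *Proc. COLT*, 2023.

[8] H. Wang, "Strong consistency and optimality of spectral clustering in symmetric binary non-uniform hypergraph stochastic block model," arXiv:2306.06845, 2023.

[9] A. Y. Zhang, "Fundamental limits of spectral clustering in stochastic block models," arXiv:2301.09289, 2023.

[10] S. Dhara, J. Gaudio, E. Mossel, and C. Sandon, "The power of two matrices in spectral algorithms for community recovery," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

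[11] Z. Zhou, "Rate-optimal spectral likelihood-ratio clustering in stochastic block models," arXiv:2610.40531, 2026.

[12] J. Eldridge, M. Belkin, and Y. Wang, "Unperturbed: spectral analysis beyond Davis–Kahan," arXiv:1706.06516, 2017.

[13] A. Davison and O. G. Ward, "Community detection from aggregated relational data: identifiability and spectral recovery," arXiv:2610.03937, 2026.

[14] R. A. Davis, E. Mulrow, and S. I. Resnick, "Almost sure limit sets of random samples in $\mathbb R^d$," *Adv. Appl. Probab.*, vol. 20, 1988.

[15] G. Pritchard, "On the convergence of scaled random samples," *Ann. Probab.*, vol. 24, 1996.

[16] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

[17] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
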